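# Where Spurious Features Are Memorized: A Capacity Law for Deep Convolutional Random and NTK Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpolating model can recall the label of a training image from its background alone. Bombari and Mondelli quantify this effect by the *feature alignment*. For shallow fully connected models, they describe it through the fraction $\alpha$ of the input that the background occupies. We ask whether the *position* of those pixels matters, and we find that it is decisive for deep, infinitely wide convolutional networks at critical initialization. For random features, one minus the alignment has the order of a nonlinear *capacity* of the set of core pixels, whatever that set is. The NTK alignment is asymptotically no larger, and it tends to one for exactly the same cores. When the depth is proportional to the squared side of the image, we compute both alignments exactly, from a semilinear heat equation with infinite initial datum on the core. At a fixed $\alpha$, the alignment can be $\alpha$ or $0$. In $n\times n$ images at depth $L$, the number of core pixels needed to erase it has order $n^2/L$ for ReLU and $n^2\log L/L$ for smooth activations. The results allow strongly correlated pixels and sample sizes superpolynomial in the depth.

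## 1 Introduction

Networks memorize parts of their training inputs that are irrelevant to the task [22], and the background of a training image can reveal its foreground [15]. Bombari and Mondelli [4] split a sample as $z=[x,y]$, where the label depends only on the core feature $x$. They then query the trained model on a sample $z^s$ that keeps $y$ and redraws $x$. The query inherits a fraction $\mathcal F(z^s,z)$ of the leave-one-out residual of $z$, and they call this fraction the feature alignment.

Their formulas, for two-layer random features (RF) and neural tangent kernel (NTK) models, depend on the split only through the proportion $\alpha$ of spurious coordinates. This is natural, as a fully connected model has no notion of neighbouring pixels. In their image experiments, however, $y$ has a particular shape: it is a frame around the picture. Would a convolutional network memorize a frame and a checkerboard of the same area equally well? If not, which measure of size takes the place of $\alpha$?

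We answer this for networks with $L$ convolutional layers and infinitely many channels. Let $X$ be the set of core pixels.

- **A capacity replaces the volume.** For every $X$, the quantity $1-\mathcal F_{\rm RF}$ has the order of an explicit capacity $\mathcal C_L(X)$ (Theorem 1). For smooth activations, this is the electrostatic capacity of a random walk. For ReLU in up to three spatial dimensions, it is comparable to the fraction of pixels within distance $\sqrt L$ of $X$.
- **Exact limits.** For images of side $n$ and $L\asymp n^2$, both alignments converge to constants determined by a semilinear heat equation (Theorems 2 and 3). These constants depend on the activation through one exponent, and they do not depend on the law of the images.
- **Shape matters at leading order.** For $L\ll n^2$, a frame has alignment $\alpha$, which is the largest possible value, and a checkerboard has alignment $0$. We also determine the order of the smallest core that makes the alignment vanish (Corollary 5.2).

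## 2 Related work

**Spurious features.** The spurious query, the alignment and identity (3.3) come from [4]. That work treats finite width, one hidden layer and at most quadratically many samples. It names convolutional feature maps as a direction for further study. We take the width to be infinite and let the depth grow.

**Deep kernels.** The recursions (3.1) are standard [1, 7, 20]. Liang and Tran-Bach [12] observed that deep fully connected kernels are generating functions of Galton–Watson processes, and we use the spatial version of this idea. The decay of correlations at criticality, with different rates for ReLU and smooth activations, is studied in [9, 21]. Spectra of convolutional kernels at fixed depth are studied in [6]. Closest to us, Tamai et al. [19] describe signal propagation in critical convolutional networks by a scaling ansatz from statistical physics. The reaction–diffusion picture and the length $\sqrt L$ appear there. We prove a limit theorem from singular initial data, treat arbitrary sets of pixels, and relate both to the trained model.

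**Capacities and branching walks.** In the continuum, the links between the equation $\partial_tu=\Delta u-u^q$, capacities and super-Brownian motion are classical [3, 5, 8, 17]. Marcus and Véron [14] give two-sided capacitary estimates, and we use one of their theorems to identify our limits. These results do not give lattice estimates, because a set of pixels can have positive capacity on the lattice and zero capacity in the continuum. On the lattice, Lalley and Zheng [10] count the sites occupied by one generation of a critical branching walk with finite variance, while [2, 23] study when its entire range hits a set. Proposition D.1 concerns one generation, an arbitrary set and possibly infinite variance, and we know of no earlier version of it. Its proof borrows from Lyons [13] and Pemantle and Peres [16] the idea of comparing a concave recursion with a capacity on a tree.

## 3 Preliminaries

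**Notation.** Pixels are indexed by $\Lambda=(\mathbb Z/n\mathbb Z)^D$, with $D\ge1$ fixed. We identify functions on $\Lambda$ with periodic functions on $\mathbb Z^D$, and we measure distances in the sup norm. We write $\langle v\rangle$ for the average of $v$ over $\Lambda$, and $\mathrm{vol}(X)=|X|/n^D$. The set $X^{(r)}$ consists of the pixels within distance $r$ of $X$. The operator $A$ averages over one filter:
$$Av(p)=3^{-D}\sum_{e\in\{-1,0,1\}^D}v(p+e).$$
The constants $c,C>0$ depend only on $D$ and on the quantities fixed in Assumptions 1–3. They never depend on $X$.

**Setting.** An image $z$ assigns a unit vector $z(p)$ to each pixel. The network has $L$ convolutional layers with filters of side 3, stride one, circular padding and activation $\phi$. They are followed by a linear readout without pooling. The weights are Gaussian, scaled so that pre-activations have unit variance.

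Let $\mu_l$ be the Hermite coefficients of $\phi$, and set $\kappa(s)=\sum_{l\ge0}\mu_l^2s^l$. For two images $z,z'$, define
$$\rho_0(p)=\Theta_0(p)=z(p)^\top z'(p),\qquad \rho_{t+1}=\kappa(A\rho_t),\qquad \Theta_{t+1}=\rho_{t+1}+\kappa'(A\rho_t)\,A\Theta_t. \tag{3.1}$$
With infinitely many channels, training the readout gives the kernel $K_{\rm RF}(z,z')=\langle\rho_L\rangle$. Training all layers gives $K_{\rm NTK}(z,z')=\langle\Theta_L\rangle$ [1]. We take these formulas as the definitions of the two models.

**Memorization of spurious features.** Fix a nonempty set $X\subseteq\Lambda$. The core feature $x$ is the restriction of $z$ to $X$, the spurious feature $y$ is the rest, and $\alpha=1-\mathrm{vol}(X)$. The training images $z_i=[x_i,y_i]$, $i\le N$, are i.i.d., with labels $g_i=g(x_i)$. The spurious sample is $z_1^s=[x,y_1]$, where $x$ is an independent copy of $x_1$.

Let $\varphi$ be a feature map of the kernel, and let $\Pi$ project onto the span of $\varphi(z_2),\dots,\varphi(z_N)$. The feature alignment is
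$$\mathcal F=\frac{\varphi(z_1^s)^\top\Pi^\perp\varphi(z_1)}{\|\Pi^\perp\varphi(z_1)\|^2}. \tag{3.2}$$
Let $f$ and $f_{-1}$ be the minimum-norm interpolators trained with and without $z_1$. If the Gram matrix is invertible, Lemma 4.1 of [4] gives
$$f(z_1^s)=f_{-1}(z_1^s)+\mathcal F\cdot\big(g_1-f_{-1}(z_1)\big). \tag{3.3}$$
The first term is independent of $g_1$, so the label reaches the query through the second.

## 4 Feature alignment and branching walks

**Assumption 1 (Data distribution).** The features $x$ and $y$ are independent, and each pixel is a unit vector with nonnegative entries. There is a fixed function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for every pixel $p$ and unit vector $e$,
$$\mathbb P\big(e^\top z(p)>1-\delta\ \big|\ z(p'),\,p'\ne p\big)\le\omega(\delta).$$

For example, take any independent core and background with entries in $[0,1]$ and a fixed number of channels, at least two. Add independent noise, uniform on $[0,\eta]$, to every entry, and normalize each pixel. The assumption then holds for every fixed $\eta>0$.

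**Assumption 2 (Critical activation).** We have $\kappa(1)=\kappa'(1)=1$. For some $b>0$ and $\beta\in(0,1]$, writing $q=1+\beta$,
$$1-\kappa'(1-v)\sim qb\,v^\beta\qquad(v\downarrow0).$$

ReLU with He initialization has $\kappa'(s)=1-\arccos(s)/\pi$, so $\beta=1/2$. We call a nonlinear activation *smooth* if $\phi''$ is square integrable for the Gaussian measure. By the Gaussian Poincaré inequality, a smooth activation becomes critical after an affine change of its output, and it then has $\beta=1$.

Set $G_L=\sum_{t=1}^Lt^{-D\beta/2}$ and
$$V_L=\Big(\frac L{G_L}\Big)^{1/\beta}\asymp\begin{cases}L^{D/2},&D\beta<2,\\ (L/\log L)^{D/2},&D\beta=2,\\ L^{1/\beta},&D\beta>2.\end{cases}$$

**Assumption 3 (Scalings).** $L\to\infty$, $L=O(n^2)$, $N\to\infty$, and $\log N=o(V_L)$.

Put $h(v)=1-\kappa(1-v)$, $v_t=1-\rho_t$ and $w_t=t+1-\Theta_t$. The first recursion in (3.1) becomes
$$v_{t+1}=h(Av_t). \tag{4.1}$$
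Let $\bar v_t$ and $\bar w_t$ be the values obtained from $v_0\equiv1$. Removing the constant term of each kernel and normalizing gives
$$\hat K_{\rm RF}=1-\frac{\langle v_L\rangle}{\bar v_L},\qquad \hat K_{\rm NTK}=1-\frac{\langle w_L\rangle}{\bar w_L}.$$
Both take values in $[0,1]$.

**Lemma 4.1.** *Let Assumptions 1–3 hold. For either kernel, the Gram matrix is invertible with probability $1-o(1)$, and*
$$\mathcal F=\hat K(z_1^s,z_1)+o_{\mathbb P}(1).$$

The proof is in Appendix C. To interpret the lemma, start a particle at pixel $p$. At each step, every particle is replaced by $l$ children with probability $\mu_l^2$, and each child moves to a uniform position in its parent's filter. If $v_0=\mathbf 1_X$, then $v_L(p)$ is the probability that generation $L$ meets $X$, while $\bar v_L$ is the probability of survival. For the pair $(z_1^s,z_1)$, the function $v_0$ is positive on $X$ and zero elsewhere. The RF alignment thus behaves like the probability that a surviving branching walk avoids the core.

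## 5 Main results for random features

**Definition 5.1.** The *capacity of $X$ at depth $L$* is
$$\mathcal C_L(X)=\Big(\min_\nu\ \frac1L\sum_{t=0}^{L-1}\big\langle(A^t\nu)^{1+\beta}\big\rangle\Big)^{-1/\beta},$$
where $\nu\ge0$ ranges over the functions supported on $X$ with $\langle\nu\rangle=1$.

At depth one, the capacity equals $1-\alpha$. By Jensen's inequality, it is nondecreasing in $L$ and at most $1$. For $\beta=1$, it is the electrostatic capacity associated with the truncated Green function $L^{-1}\sum_{t<L}A^{2t}$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for any sequence of cores, with probability at least $1-\epsilon-o(1)$,*
$$c_\epsilon\,\mathcal C_L(X)-o(1)\ \le\ 1-\mathcal F_{\rm RF}\ \le\ C\,\mathcal C_L(X)+o(1).$$
*In particular, $\mathcal F_{\rm RF}\to1$ in probability if and only if $\mathcal C_L(X)\to0$.*

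The theorem and the estimates behind it have the following geometric consequences.

**Corollary 5.2.** *Let Assumptions 1–3 hold.*

*(a) If $D\beta<2$, then $\mathcal C_L(X)\asymp\mathrm{vol}(X^{(\sqrt L)})$.*

*(b) We always have $\mathcal F_{\rm RF}\le\alpha+o_{\mathbb P}(1)$. If $\mathrm{vol}(X^{(\lambda\sqrt L)}\setminus X)\to0$ for every fixed $\lambda$, then $\mathcal F_{\rm RF}=\alpha+o_{\mathbb P}(1)$.*

*(c) If $|X|=o(n^D/V_L)$, then $\mathcal F_{\rm RF}\to1$ in probability. If $X^{(r)}=\Lambda$ for an integer $r\ge1$ with $r^D=o(V_L)$, then $\mathcal F_{\rm RF}\to0$ in probability.*

Part (b) applies to a box surrounded by a frame when $L=o(n^2)$. Part (c) applies to a checkerboard, and also to any regular grid with many more than $n^D/V_L$ pixels. Hence $n^D/V_L$ is the threshold size for a core that erases the alignment:

| Activation | Images ($D=2$) | Volumes ($D=3$) |
|---|---|---|
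| ReLU | $n^2/L$ | $n^3/L^{3/2}$ |
| Smooth | $n^2\log L/L$ | $n^3/L$ |

We now turn to the exact limit. Let $\Omega$ be a nonempty closed subset of $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, viewed as a periodic subset of $\mathbb R^D$. Let $u_\Omega$ be the largest nonnegative solution of
$$\partial_tu=\tfrac13\Delta u-\tfrac1\beta u^{1+\beta}\qquad\text{on }(0,\infty)\times\mathbb R^D \tag{5.1}$$
that tends to $0$ as $t\to0$, locally uniformly outside $\Omega$ (see Proposition A.1).

**Theorem 2.** *Let Assumptions 1–3 hold, with $L/n^2\to\tau\in(0,\infty)$ and $X/n\to\Omega$ in Hausdorff distance. If $D\beta\ge2$, assume also that $\lfloor n\xi\rfloor\in X$ for every $\xi\in\Omega$. Then, in probability,*
$$\mathcal F_{\rm RF}\to\gamma_{\rm RF}:=1-\tau^{1/\beta}\int_{\mathbb T^D}u_\Omega(\tau,\xi)\,d\xi .$$

No regularity is required of $\Omega$. Every sequence of cores has a Hausdorff-convergent subsequence, so for ReLU with $D\le3$ the theorem describes all possible limits. For $D\beta\ge2$, Hausdorff convergence alone is insufficient. Indeed, a slowly refining grid converges to $\mathbb T^D$, for which $\gamma_{\rm RF}=0$, but its alignment tends to $1$ by Corollary 5.2(c).

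**Proof sketch.** By Lemma 4.1, it suffices to estimate the mass $\langle v_L\rangle$. The full arguments are in Appendix D.

*Step 1: Lower bound.* Recursion (4.1) is a diffusion that loses mass at rate $v^q$. We start it from a small multiple of the optimal $\nu$. The total loss is then bounded by the energy in Definition 5.1.

*Step 2: Upper bound.* We cut $X$ into dyadic cubes. The masses generated by sibling cubes add at most, like conductances in parallel. Between times $4^{j-1}$ and $4^j$, absorption increases $(\text{mass})^{-\beta}$ by a definite amount, like a resistance in series. The unit current in the resulting tree gives a test function for Definition 5.1.

*Step 3: Scaling limit.* Every limit point of the rescaled $v_t$ solves (5.1). A barrier shows that it vanishes initially outside $\Omega$. The estimate of Step 1 shows that it dominates every solution started from a finite-energy measure on $\Omega$. These two properties identify $u_\Omega$.

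## 6 Main result for NTK features

**Theorem 3.** *Let Assumptions 1–3 hold. With probability $1-o(1)$,*
$$1-\mathcal F_{\rm RF}-o(1)\ \le\ 1-\mathcal F_{\rm NTK}\ \le\ C\,\mathcal C_L(X)^\beta+o(1),$$
*and parts (b) and (c) of Corollary 5.2 hold for $\mathcal F_{\rm NTK}$. In the setting of Theorem 2, in probability,*
$$\mathcal F_{\rm NTK}\to\gamma_{\rm NTK}:=\frac{(1+2\beta)I-\beta}{1+\beta},\qquad I=\frac1\tau\int_0^\tau\mathbb E\exp\Big(-\frac{1+\beta}{\beta}\int_t^\tau u_\Omega(s,B_s)^\beta\,ds\Big)dt,$$
*where $B$ is the stationary Brownian motion on $\mathbb T^D$ with generator $\frac13\Delta$. If $\Omega\ne\mathbb T^D$, then $0<\gamma_{\rm NTK}\le\gamma_{\rm RF}$.*

**Proof sketch.** Given $v_t$, the recursion for $\Theta_t$ is linear. A maximum principle for $w_t-\bar w_tv_t/\bar v_t$ compares the two kernels (Lemma B.4). Unrolling the recursion gives an expectation over random walk paths, which converges to $I$. The details are in Appendix E.

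**Discussion.** In [4], the activation changes the value of the alignment. Here it also decides which cores the model notices at all. Take $D=2$, $L\asymp n^2$ and a core consisting of one pixel. A smooth network has alignment $1-o_{\mathbb P}(1)$, so the query inherits essentially the whole residual in (3.3). For a ReLU network, the limit is strictly between $0$ and $1$. This limit is the same whether the pixel is redrawn uniformly or perturbed by arbitrarily weak noise of fixed amplitude.

## 7 Conclusions

In deep convolutional kernels, the memorization of a spurious feature is governed by the capacity of its complement. A contiguous background reaches the largest alignment that its area allows, while a sparse grid of core pixels removes the alignment altogether.

Our results concern infinite width, critical initialization and a readout without pooling. They describe the query $z_1^s$, and they do not exclude other ways of extracting a label. Finite width, pooling and strides remain open.

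## Appendix A. Additional notation and cited results

Let $W_t$ be the random walk with transition operator $A$, and let $P_t$ be its $t$-step law on $\mathbb Z^D$. We use the local limit theorem, Donsker's theorem and the standard bounds [11]
$$P_t(p)\le C(t+1)^{-D/2}e^{-c|p|^2/(t+1)},\qquad P_t(p)\ge c(t+1)^{-D/2}\ \text{ for }|p|\le\sqrt t. \tag{A.1}$$
The limiting heat semigroup is $H_t=e^{t\Delta/3}$.

Write $\ell(v)=v-h(v)$ and $\chi(v)=1-h'(v)$. Since $\kappa$ has nonnegative coefficients, $h$ and $\chi$ are increasing and concave on $[0,1]$. They vanish at $0$ and take values in $[0,1]$. By Assumption 2, $\ell(v)\sim bv^q$ and
$$cv^q\le\ell(v)\le Cv^q,\qquad\chi(v)\le Cv^\beta\qquad(0\le v\le1). \tag{A.2}$$
A *solution* is a sequence satisfying (4.1) on $\Lambda$ or $\mathbb Z^D$, with $0\le v_0\le1$. Every solution obeys
$$v_t=A^tv_0-\sum_{j=1}^tA^{t-j}\ell(Av_{j-1})\le A^tv_0. \tag{A.3}$$
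The NTK recursion reads $w_0=v_0$ and
$$w_{t+1}=v_{t+1}+(t+1)\chi(Av_t)+h'(Av_t)Aw_t. \tag{A.4}$$
Both $\rho_t$ and $\Theta_t$ are power series in $(\rho_0(p))_p$ with nonnegative coefficients. Hence $0\le v_t\le\bar v_t$ and $0\le w_t\le\bar w_t\le t+1$.

**Proposition A.1** (Marcus and Véron [14], equation (1.10) and Theorem 1.2). *For every closed $\Omega\subseteq\mathbb R^D$, there is a largest nonnegative solution $u_\Omega$ of (5.1) that vanishes initially outside $\Omega$, and $u_\Omega=\sup_\sigma u_\sigma$. Here $u_\sigma(t)\le H_t\sigma$ is the solution with initial datum $\sigma$. The supremum runs over the finite positive measures carried by $\Omega$ such that*
$$\int_0^1\|H_t\sigma\|_{L^q}^q\,dt<\infty. \tag{A.5}$$

Condition (A.5) is the heat-kernel description of the space $W^{-2/q,q}$ used in [14]. The coefficients in (5.1) are removed by rescaling.

## Appendix B. Useful lemmas

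**Lemma B.1.** *Solutions have the following properties.*

*(a) If $v_0\le\sum_iv_0^i$ for countably many solutions $v^i$, then $v_t\le\sum_iv^i_t$.*

*(b) $\bar v_t\sim(b\beta t)^{-1/\beta}$ and $\bar w_t\sim qt/(q+\beta)$.*

*(c) On $\Lambda$, if $v_0\le\bar v_s$, then $\langle v_t\rangle/\bar v_{s+t}$ is nondecreasing in $t$.*

*(d) For every summable $\nu\ge0$ and $\delta>0$,*
$$\sum_p(A^t\nu-v_t)_+\le\sum_p\nu\mathbf 1_{\{v_0<\delta\}}+\delta^{-\beta}\sum_p\nu^q+C\sum_{j=1}^t\sum_p(A^j\nu)^q .$$

*(e) If $v_0(p_0)\ge\delta$, then $v_t(p)\ge c\,\delta\,G_L^{-1/\beta}P_t(p-p_0)$ for all $t\le L$.*

*Proof.* (a) The map $a\mapsto h(\min(a,1))$ is continuous, nondecreasing, concave and zero at $0$. It is therefore subadditive, and the claim follows by induction.

(b) The sequence $\bar v_t$ decreases to $0$, and $\bar v_{t+1}^{-\beta}-\bar v_t^{-\beta}\to b\beta$. This gives the first claim, which is Slack's estimate [18]. It follows that $\chi_t:=\chi(\bar v_t)\sim q/(\beta t)$. By (A.4), the difference $d_t=\bar w_t-qt/(q+\beta)$ satisfies $d_{t+1}=(1-\chi_t)d_t+o(1)$. Hence $d_t=o(t)$.

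(c) We have $Av_t\le\bar v_{s+t}$, so concavity gives $h(Av_t)\ge(\bar v_{s+t+1}/\bar v_{s+t})Av_t$. Now average over $\Lambda$.

(d) Let $v'\le v$ be the solution started from $\min(v_0,\nu)$. By (A.2) and (A.3),
$$A^t\nu-v'_t\le A^t(\nu-v_0')+C\sum_{j=1}^tA^{t-j}(A^j\nu)^q .$$
The right side is nonnegative, and $\nu-v_0'\le\nu\mathbf 1_{\{v_0<\delta\}}+\delta^{-\beta}\nu^q$. Now sum over $p$.

(e) Let $a_0=c_0\delta G_L^{-1/\beta}$, with $c_0\le1$ small. By induction, (A.1) and (A.2) give $v_t\ge a_tP_t(\cdot-p_0)$, where
$$a_t=a_0\prod_{j=1}^t\big(1-Ca_0^\beta j^{-D\beta/2}\big)\ge a_0(1-Ca_0^\beta G_L)\ge a_0/2.\qquad\square$$

**Lemma B.2.** *Let $\delta\in(0,1]$ and the integer $r\ge1$ depend on $L$, with $r^D=o(\delta V_L)$. Then, uniformly over solutions on $\Lambda$,*
$$\langle v_L\rangle/\bar v_L\ge(1-o(1))\,\mathrm{vol}\big(\{v_0\ge\delta\}^{(r)}\big).$$

*Proof.* Since $V_L\le L^{D/2}$, we have $r^2=o(L)$. Let $Y=\{v_0\ge\delta\}^{(r)}$. By Lemma B.1(e) and (A.1),
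$$v_{r^2}\ge c\,(\delta V_L/r^D)\,L^{-1/\beta}\quad\text{on }Y.$$
The factor in parentheses diverges, so $v_{r^2}\ge\bar v_s\mathbf 1_Y$ for some $s=o(L)$. Parts (a)–(c) of Lemma B.1 give
$$\langle v_L\rangle\ge\mathrm{vol}(Y)\,\bar v_{s+L-r^2}=(1-o(1))\,\mathrm{vol}(Y)\,\bar v_L.\qquad\square$$

**Lemma B.3.** *Let $R$ be the distance from $p$ to the support of $v_0$. For all $t\ge1$, we have $v_t(p)\le Ct^{-1/\beta}e^{-cR^2/t}$.*

*Proof.* We work on $\mathbb Z^D$ and take $p=0$. If $R^2\le4t$, the claim follows from $v_t\le\bar v_t$. Otherwise, we use a barrier of Keller–Osserman type:
$$\psi(p')=M\sum_{i=1}^D\big[(R-p'_i)^{-2/\beta}+(R+p'_i)^{-2/\beta}\big]\quad\text{for }|p'|<R,$$
with $\psi=\infty$ elsewhere. We claim that $v_j\le\psi$ for all $j$ if the constant $M$ is large. This is true for $j=0$.

Since $v_{j+1}\le h(1)<1$, the inductive step only concerns points where $\psi<h(1)$. At such a point, each $k=R\pm p_i'$ is at least $M^{\beta/2}$. Applying $A$ multiplies the term $Mk^{-2/\beta}$ by a factor between $1$ and $1+Ck^{-2}$. Since $k^{-2}=M^{-\beta}(Mk^{-2/\beta})^\beta$, we obtain
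$$\psi\le A\psi\le\psi+CM^{-\beta}\psi^q\le1.$$
By (A.2), $v_{j+1}\le h(A\psi)\le A\psi-c\psi^q\le\psi$. This proves the claim, and hence $v_j(0)\le CR^{-2/\beta}$.

After recentring, the same bound holds at all $|p'|\le R/2$. Let $T$ be the first time at which $|W_T|=\lfloor R/2\rfloor$. The process $v_{t-j}(W_j)$ is a submartingale, and $v_0(W_t)=0$ on $\{T>t\}$. Optional stopping and the maximal Hoeffding inequality give
$$v_t(0)\le CR^{-2/\beta}\,\mathbb P(T\le t)\le Ct^{-1/\beta}e^{-cR^2/t}.\qquad\square$$

**Lemma B.4.** *For every solution on $\Lambda$,*
$$\frac{\langle v_L\rangle}{\bar v_L}-\frac CL\le\frac{\langle w_L\rangle}{\bar w_L}\le C\Big(\frac{\langle v_L\rangle}{\bar v_L}\Big)^\beta .$$

*Proof.* Let $\zeta=\langle v_L\rangle/\bar v_L$. By Lemma B.1(c), $\langle v_t\rangle\le\zeta\bar v_t$ for $t\le L$. Then (A.2), (A.4) and Jensen's inequality give $\langle w_{t+1}\rangle\le\langle w_t\rangle+C\zeta^\beta$ for $t<L$. This proves the upper bound.

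For the lower bound, define
$$e_t=w_t-\frac{\bar w_t}{\bar v_t}v_t,\qquad U=\frac{Av_t}{\bar v_t}\in[0,1],\qquad\eta_t=\frac{\ell(\bar v_t)}{\bar v_t},\qquad J_t=\bar w_{t+1}-\bar v_{t+1}.$$
Concavity gives $\chi(Ua)\ge U\chi(a)$. Substituting $Aw_t=Ae_t+U\bar w_t$ into (A.4), we get
$$w_{t+1}-v_{t+1}-h'(Av_t)Ae_t=U\bar w_t+\chi(U\bar v_t)(t+1-U\bar w_t)\ge U\big[J_t+(1-U)\chi_t\bar w_t\big].$$
Integrating the same concavity inequality gives $\ell(U\bar v_t)\ge U^2\ell(\bar v_t)$. Therefore
$$\frac{v_{t+1}}{\bar v_{t+1}}\le U\Big[1+(1-U)\frac{\eta_t}{1-\eta_t}\Big].$$
Since $e_{t+1}=w_{t+1}-v_{t+1}-J_tv_{t+1}/\bar v_{t+1}$, these two bounds yield
$$e_{t+1}\ge h'(Av_t)Ae_t+U(1-U)\Big[\chi_t\bar w_t-\frac{J_t\eta_t}{1-\eta_t}\Big].$$
By Lemma B.1(b), $\eta_t\sim1/(\beta t)$ and the last bracket tends to $q/(q+\beta)>0$. It is thus nonnegative from some fixed time $t_0$ on. As $0\le h'\le1$ and $e_{t_0}\ge-\bar w_{t_0}$, we obtain $e_L\ge-C$. Now average and divide by $\bar w_L$. $\square$

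## Appendix C. Proof of Lemma 4.1

Either normalized kernel is a power series in $\rho_0$ whose coefficients are nonnegative and sum to one. Its constant term is zero. We can therefore write
$$\hat K=\mathbb E_{\mathbf m}\prod_p\rho_0(p)^{m_p}$$
for a random nonzero multi-index $\mathbf m$. Let $\mathcal M\subseteq\Lambda$ be its support.

*The support is large.* Choose an integer $r$ with $\log N\ll r^D\ll V_L$, and let $Y=\{0,r,\dots,(\lfloor n/r\rfloor-1)r\}^D$. Then $Y^{(r)}=\Lambda$ and $\mathrm{vol}(Y)\le r^{-D}$. At $v_0=\mathbf 1_Y$, the power series equals $\mathbb P(\mathcal M\cap Y=\emptyset)$. By Lemmas B.2 and B.4, this is $o(1)$, uniformly over translates of $Y$. A uniformly random translate misses a given set of size at most $r^D/2$ with probability at least $1/2$. Hence
$$\epsilon_L:=\mathbb P(|\mathcal M|\le r^D/2)=o(1).$$

*Splitting the kernel.* Write $\hat K=K_{\rm lo}+K_{\rm hi}$, where $K_{\rm lo}$ collects the monomials with $|\mathcal M|\le r^D/2$. Both parts are positive semidefinite kernels with values in $[0,1]$, and $K_{\rm lo}(z,z)=\epsilon_L$.

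Fix $\delta_0\in(0,1)$ with $\omega(\delta_0)\le1/2$, and let $z,z'$ be independent images. Given $z'$ and the other pixels of $z$, the conditional mean of $z(p)^\top z'(p)$ is at most $1-\delta_0/2$. Removing the pixels of a monomial one at a time gives
$$\mathbb EK_{\rm hi}(z,z')\le(1-\delta_0/2)^{r^D/2}=o(N^{-2}). \tag{C.1}$$
The Gram matrix of $K_{\rm hi}$ is therefore strictly diagonally dominant with probability $1-o(1)$. This implies the invertibility claim.

*The projection.* Rescaling the kernel leaves (3.2) unchanged. We may thus take $\varphi=\varphi_0+\psi$ and $\psi=\psi_{\rm lo}+\psi_{\rm hi}$. Here $\varphi_0$ is a constant vector, $\psi_{\rm lo}$ and $\psi_{\rm hi}$ are feature maps of $K_{\rm lo}$ and $K_{\rm hi}$, and the three lie in orthogonal subspaces. Since $\Pi^\perp\varphi(z_i)=0$ for $i\ge2$,
$$\mathbb E\|\Pi^\perp\varphi_0\|^2\le\mathbb E\Big\|\frac1{N-1}\sum_{i\ge2}\psi(z_i)\Big\|^2\le\frac1{N-1}+\epsilon_L+o(N^{-2})=o(1).$$

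Let $z\in\{z_1,z_1^s\}$. It has the law of a training image and is independent of $\Pi$. With $\Sigma=\mathbb E[\psi_{\rm hi}(z)\psi_{\rm hi}(z)^\top]$, estimate (C.1) gives
$$\mathbb E\|\Pi\psi_{\rm hi}(z)\|^2=\mathbb E\,\mathrm{tr}(\Pi\Sigma)\le\sqrt N\,\|\Sigma\|_{\rm HS}=\sqrt{N\,\mathbb EK_{\rm hi}(z,z')^2}=o(1).$$
Also, $\|\psi_{\rm lo}(z)\|^2=\epsilon_L$. Together, these bounds give $\|\Pi^\perp\varphi(z)-\psi(z)\|=o_{\mathbb P}(1)$. Since $\|\psi(z)\|=1$, we conclude that $\mathcal F=\psi(z_1^s)^\top\psi(z_1)+o_{\mathbb P}(1)$. $\square$

## Appendix D. Proofs for random features

We first prove the capacity estimate for (4.1). We then deduce Theorem 1 and Corollary 5.2, and finally we pass to the scaling limit. For the pair $(z_1^s,z_1)$, Assumption 1 gives
$$v_0\le\mathbf 1_X,\qquad\mathbb P(v_0(p)<\delta)\le\omega(\delta)\quad\text{for }p\in X. \tag{D.1}$$

**Proposition D.1.** *Let $L=O(n^2)$, and let $\nu^*$ be a minimizer in Definition 5.1.*

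*(a) If $\langle\nu^*\mathbf 1_{\{v_0<\delta\}}\rangle\le1/4$, then $\langle v_L\rangle\ge c_\delta\,\bar v_L\,\mathcal C_L(X)$.*

*(b) If $v_0\le\mathbf 1_X$, then $\langle v_L\rangle\le C\,\bar v_L\,\mathcal C_L(X)$.*

*In particular, $\langle v_L\rangle/\bar v_L\asymp\mathcal C_L(X)$ when $v_0=\mathbf 1_X$.*

*Proof of (a).* Let $a=\theta L^{-1/\beta}\mathcal C_L(X)$ and $\nu=a\nu^*$. Then $\sum_{t<L}\langle(A^t\nu)^q\rangle=\theta^\beta a$, and the summands are nonincreasing in $t$. Lemma B.1(d) gives
$$\langle v_L\rangle\ge a-a/4-(\delta^{-\beta}+C)\theta^\beta a.$$
This is at least $a/2$ for a small $\theta=\theta(\delta)$.

*Proof of (b).* Identify $X$ with a subset of $\{0,\dots,n-1\}^D$. Let $\mathcal D_j$ be the family of dyadic cubes of $\mathbb Z^D$ of side $2^j$ that meet $X$. For such a cube $Q$, let $v^Q$ be the solution on $\mathbb Z^D$ started from $\mathbf 1_{X\cap Q}$.

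*Step 1: The tree.* Put $R_j=\epsilon\,2^{j(2-D\beta)}$, with $\epsilon\in(0,1]$ to be chosen. For $Q\in\mathcal D_0$, let $T(Q)=R_0^{-1/\beta}$. For $Q\in\mathcal D_j$ with $j\ge1$, sum over its children $Q'\in\mathcal D_{j-1}$ and set
$$S(Q)=\sum_{Q'}T(Q'),\qquad T(Q)^{-\beta}=S(Q)^{-\beta}+R_j. \tag{D.2}$$
There are at most $2^D$ children, and $T(Q')^\beta\le1/R_{j-1}$. Thus $S(Q)^\beta R_j\le4$, and so
$$S(Q)\le5^{1/\beta}T(Q).$$
Fix $m\ge1$ with $5^{1/(\beta m)}\le3/2$. Choose $C_*$ such that $(\mathbb E|W_t|^m)^{1/m}\le C_*\sqrt t/6$ for all $t$.

*Step 2: The tree bounds the mass.* We prove by induction that, for $Q\in\mathcal D_j$,
$$\sum_pv^Q_{4^j}(p)\le T(Q),\qquad\sum_pv^Q_{4^j}(p)\,\mathrm{dist}(p,Q)^m\le(C_*2^j)^m\,T(Q). \tag{D.3}$$
For $j=0$, this follows from (A.3) and $T(Q)\ge1$.

Let $j\ge1$. By Lemma B.1(a), at time $4^{j-1}$ the mass of $v^Q$ is at most $S(Q)$, and its $m$-th moment is at most $(C_*2^{j-1})^mS(Q)$. For $4^{j-1}\le t\le4^j$, inequality (A.3) and Minkowski's inequality give
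$$\Big(\sum_pv_t^Q(p)\,\mathrm{dist}(p,Q)^m\Big)^{1/m}\le S(Q)^{1/m}C_*2^j\Big(\frac12+\frac16\Big)\le T(Q)^{1/m}C_*2^j. \tag{D.4}$$
This proves the second bound in (D.3).

For the first, let $M_t=\sum_pv^Q_t(p)$, and suppose that $M_{4^j}>T(Q)$. Mass is nonincreasing, so $M_t>T(Q)$ on the whole interval. By (D.4) and Markov's inequality, at least half of $M_t$ lies within distance $2C_*2^j$ of $Q$. Hence at least half the mass of $Av^Q_t$ lies on a set of at most $C2^{jD}$ points. By (A.2) and Hölder's inequality,
$$M_{t+1}\le M_t-c_12^{-jD\beta}M_t^q,$$
where $c_1$ does not depend on $\epsilon$. Convexity of $M\mapsto M^{-\beta}$ gives $M_{t+1}^{-\beta}\ge M_t^{-\beta}+\beta c_12^{-jD\beta}$. Summing over the $\frac34\,4^j$ steps yields
$$M_{4^j}^{-\beta}\ge S(Q)^{-\beta}+\tfrac34\beta c_1\,2^{j(2-D\beta)}.$$
For $\epsilon=\min(1,\frac34\beta c_1)$, the right side is at least $T(Q)^{-\beta}$. This contradicts our supposition and proves (D.3).

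Now let $4^J\le L<4^{J+1}$ and $T=\sum_{Q\in\mathcal D_J}T(Q)$. The periodic indicator of $X$ is the sum of the translates by $n\mathbb Z^D$ of the functions $\mathbf 1_{X\cap Q}$, $Q\in\mathcal D_J$. Lemma B.1(a) therefore gives
$$n^D\langle v_L\rangle\le T. \tag{D.5}$$

*Step 3: A test function.* Define a probability measure $\pi$ on $X$ by $\pi(Q)=T(Q)/T$ on $\mathcal D_J$, and by $\pi(Q')=\pi(Q)T(Q')/S(Q)$ for children. By (D.2),
$$\pi(Q)^qT(Q)^{-\beta}=R_j\pi(Q)^q+\sum_{Q'}\pi(Q')^qT(Q')^{-\beta},$$
where the sum is empty for $j=0$. Telescoping gives
$$\sum_{j\le J}R_j\sum_{Q\in\mathcal D_j}\pi(Q)^q=T^{-\beta}. \tag{D.6}$$

Fix $t<L$, and let $4^j\le t+1<4^{j+1}$. For $Q\in\mathcal D_j$, let $\Gamma(Q,p)$ be the largest $t$-step transition probability on $\Lambda$ from a point of $Q\cap X$ to $p$. Since $2^j=O(n)$, the translates of the cubes of $\mathcal D_j$ by $n\mathbb Z^D$ have bounded overlap. Hence (A.1) gives
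$$\sum_{p\in\Lambda}\Gamma(Q,p)\le C,\qquad\sum_{Q\in\mathcal D_j}\Gamma(Q,p)\le C2^{-jD}.$$
As $A^t\pi(p)\le\sum_Q\pi(Q)\Gamma(Q,p)$, Hölder's inequality yields
$$\sum_{p\in\Lambda}(A^t\pi)^q\le C2^{-jD\beta}\sum_{Q\in\mathcal D_j}\pi(Q)^q.$$
By (D.6), the sum of these terms over $t<L$ is at most $CT^{-\beta}$. Testing Definition 5.1 with $\nu=n^D\pi$ gives $\mathcal C_L(X)^{-\beta}\le C(n^D/T)^\beta/L$. Together with (D.5), this proves (b). $\square$

**Proof of Theorem 1.** Choose $\delta$ with $4\omega(\delta)\le\epsilon$. By (D.1) and Markov's inequality, the hypothesis of Proposition D.1(a) holds with probability at least $1-\epsilon$. The hypothesis of (b) always holds. Lemma 4.1 completes the proof. $\square$

**Proof of Corollary 5.2.** (a) Take $v_0=\mathbf 1_X$. Since $G_L\asymp L^{1-D\beta/2}$, Lemmas B.1(e) and B.3 give
$$c\,\mathbf 1_{X^{(\sqrt L)}}\le v_L/\bar v_L\le Ce^{-c\,\mathrm{dist}(\cdot,X)^2/L}.$$
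For every integer $k\ge1$, the set $X^{(k\sqrt L)}$ is covered by $Ck^D$ translates of $X^{(\sqrt L)}$. The two bounds therefore have comparable averages, and Proposition D.1 gives the claim.

(b) Let $r^D=o(V_L)$, and let $\delta\to0$ so slowly that $r^D=o(\delta V_L)$. By (D.1), each pixel of $X^{(r)}$ belongs to $\{v_0\ge\delta\}^{(r)}$ with probability at least $1-\omega(\delta)$. Markov's inequality and Lemma B.2 give
$$\hat K_{\rm RF}(z_1^s,z_1)\le1-\mathrm{vol}(X^{(r)})+o_{\mathbb P}(1). \tag{D.7}$$
With $r=1$, this is the upper bound. For the lower bound, Lemma B.3 and $v_L\le\bar v_L$ give
$$\langle v_L\rangle/\bar v_L\le\mathrm{vol}(X^{(\lambda\sqrt L)})+Ce^{-c\lambda^2}. \tag{D.8}$$
Let $L\to\infty$ and then $\lambda\to\infty$.

(c) The second statement follows from (D.7). For the first, let $\nu$ be as in Definition 5.1. Superadditivity of $a\mapsto a^q$, (A.1) and Jensen's inequality give
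$$\langle(A^t\nu)^q\rangle\ge\langle\nu^q\rangle\sum_pP_t(p)^q\ge c\,\mathrm{vol}(X)^{-\beta}(t+1)^{-D\beta/2}.$$
Hence $\mathcal C_L(X)\le C\,\mathrm{vol}(X)V_L$, and Theorem 1 applies. $\square$

**Proof of Theorem 2.** Set
$$u^n(t,\xi)=v_{\lfloor tn^2\rfloor}(\lfloor n\xi\rfloor)/\bar v_{n^2}.$$
We show that
$$u^n\to u_\Omega\quad\text{in probability, locally uniformly on }(0,\infty)\times\mathbb R^D. \tag{D.9}$$
Since $\bar v_{n^2}/\bar v_L\to\tau^{1/\beta}$, the theorem then follows from Lemma 4.1.

*Step 1: Limit points.* This step is deterministic. By Lemma B.1(b), $u^n(t,\xi)\le(1+o(1))t^{-1/\beta}$. Fix $s>0$. At times $j\ge sn^2$, we have $\ell(Av_j)/\bar v_{n^2}=O_s(n^{-2})$. By (A.3) and the local limit theorem, for $s\le t_0<t$,
$$u^n(t)=H_{t-t_0}u^n(t_0)+O_s(t-t_0)+o(1)$$
in the sup norm, uniformly for $t-t_0$ bounded away from zero. As $H_{t-t_0}$ smooths bounded functions, the $u^n$ are asymptotically equicontinuous on compact sets. Every subsequence thus has a further subsequence converging locally uniformly to a continuous $u$.

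We have $n^2\ell(a\bar v_{n^2})/\bar v_{n^2}\to a^q/\beta$, uniformly for bounded $a$. Passing to the limit in (A.3) gives
$$u(t)=H_{t-t_0}u(t_0)-\frac1\beta\int_{t_0}^tH_{t-t'}\big[u(t')^q\big]\,dt'.$$
By parabolic regularity, $u$ solves (5.1). Lemma B.3 and Hausdorff convergence give $u(t,\xi)\le Ct^{-1/\beta}e^{-c\,\mathrm{dist}(\xi,\Omega)^2/t}$. Hence $u\le u_\Omega$.

*Step 2: Discretizing a measure.* Fix $\sigma$ as in Proposition A.1, and work on $\mathbb Z^D$ with the periodic extension of $X$. Map each $\xi\in\Omega$ to $\lfloor n\xi\rfloor$ if $D\beta\ge2$, and to a point of $X$ nearest to $n\xi$ otherwise. Let $\sigma_n$ be the image of $\sigma$. It is supported on $X$. Put $\nu_n=\bar v_{n^2}n^D\sigma_n$ and
$$E_n(s)=\frac1{\bar v_{n^2}n^D}\sum_{0\le j\le sn^2}\sum_p(A^j\nu_n)^q\le\frac C{n^{D+2}}\sum_{0\le j\le sn^2}\sum_p(n^DA^j\sigma_n)^q .$$

If $D\beta<2$, then (A.1) gives $E_n(s)\le C_\sigma(s+n^{-2})^{1-D\beta/2}$. If $D\beta\ge2$, then (A.1) gives $n^DA^j\sigma_n(\lfloor n\xi\rfloor)\le C\,H_{Ct}\sigma(\xi)$ whenever $j+1\le tn^2\le j+2$. In this case,
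$$E_n(s)\le C\int_0^{s+2/n^2}\|H_{Ct}\sigma\|_{L^q}^q\,dt .$$
In both cases, using (A.5), we have $E_n(s)\le E(s+2/n^2)$ for a continuous function $E$ with $E(0)=0$.

Choose $\delta_n\to0$ with $\delta_n^{-\beta}E_n(0)\to0$. By (D.1), $\sigma_n(\{v_0<\delta_n\})\to0$ in probability. Lemma B.1(d) now gives
$$\int_{\mathbb R^D}\Big(n^DA^{\lfloor sn^2\rfloor}\sigma_n(\lfloor n\xi\rfloor)-u^n(s,\xi)\Big)_+d\xi\le\sigma_n(\{v_0<\delta_n\})+CE(s)+o(1). \tag{D.10}$$

*Step 3: Identifying the limit.* The functions $u_\sigma$ are continuous, so by the Lindelöf property $u_\Omega$ is the supremum of countably many of them. Given any subsequence, pass to a further one along which $\sigma_n(\{v_0<\delta_n\})\to0$ almost surely for each of these measures. Fix an outcome for which this holds, and let $u$ be a limit point from Step 1.

By (D.10), the local limit theorem and Fatou's lemma,
$$\int(u_\sigma(s)-u(s))_+\le\int(H_s\sigma-u(s))_+\le CE(s).$$
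For $t\ge s$, the function $(u_\sigma-u)_+$ is a bounded subsolution of the heat equation, so its integral does not increase. Letting $s\to0$ gives $u\ge u_\sigma$. Hence $u=u_\Omega$, which proves (D.9). $\square$

## Appendix E. Proofs for NTK features

**Proof of Theorem 3.** The two-sided bound follows from Lemma 4.1, Lemma B.4 and Proposition D.1(b). Since $\hat K_{\rm NTK}\in[0,1]$, it transfers to the NTK both statements of Corollary 5.2(c) and the upper bound in (b).

For the lower bound in (b), iterate (A.4) and use $h'\le1$:
$$w_L\le A^Lv_0+\sum_{t=1}^LA^{L-t}\big[v_t+Ct(Av_{t-1})^\beta\big].$$
By Lemma B.3, $v_0$ and every bracket are at most $Ce^{-c\,\mathrm{dist}(\cdot,X)^2/L}$. By (A.1), it follows that $w_L\le CLe^{-c\lambda^2}$ outside $X^{(\lambda\sqrt L)}$. Since $w_L\le\bar w_L\asymp L$ everywhere, (D.8) also holds for $\langle w_L\rangle/\bar w_L$.

For the limit, start $W$ from a uniform pixel of $\Lambda$. Unrolling (3.1) and reversing the stationary walk gives
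$$\langle\Theta_L\rangle=\sum_{t=0}^L\mathbb E_W\Big[(1-v_t(W_t))\prod_{j=t}^{L-1}\big(1-\chi(Av_j(W_{j+1}))\big)\Big].$$
Each summand lies in $[0,1]$, so the terms with $t<sn^2$ contribute $O(s)+o(1)$ to $\langle\Theta_L\rangle/L$. For $sn^2\le j\le L$, Assumption 2 and (D.9) give
$$n^2\chi(Av_j(p))=\frac q\beta\,u_\Omega(j/n^2,p/n)^\beta+o_{\mathbb P}(1),$$
uniformly in $j$ and $p$. In the same range, $v_j\to0$ uniformly. Applying Donsker's theorem and then letting $s\to0$ gives $\langle\Theta_L\rangle/L\to I$. Therefore
$$\hat K_{\rm NTK}=1-\frac{L+1-\langle\Theta_L\rangle}{\bar w_L}\to1-\frac{q+\beta}q(1-I)=\gamma_{\rm NTK},$$
and Lemma 4.1 gives the stated convergence. Lemma B.4 gives $\gamma_{\rm NTK}\le\gamma_{\rm RF}$.

Finally, let $\Omega\ne\mathbb T^D$. The function $t^{-1/\beta}$ solves (5.1). The difference $t^{-1/\beta}-u_\Omega$ is nonnegative, and it is not identically zero at any sufficiently small time. It solves a linear parabolic equation with locally bounded coefficients, so it is positive by the strong maximum principle. Hence
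$$I>\frac1\tau\int_0^\tau(t/\tau)^{q/\beta}\,dt=\frac\beta{1+2\beta},$$
which is equivalent to $\gamma_{\rm NTK}>0$. $\square$
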